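# How low can the pooled ROC curve be under cross-study validation?

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Cross-study validation; randomized cross-validation; receiver operating characteristic; area under the curve; partial order; cycloid.

*MSC 2010:* Primary 62H30; secondary 62C05.

**Abstract:** With perfect training, cross-study validation (CSV) never reports a smaller error rate than randomized cross-validation (RCV). We ask what remains of this ordering for receiver operating characteristic (ROC) curves. It survives when the left-out studies share one threshold, but it fails for the fold-averaged area under the curve (AUC). Each of $n$ left-out studies can have AUC 1 while no test function has an AUC above approximately $1/2+0.555\,n^{-1/3}$ on the pooled data. For studies with common class priors, we prove that this is asymptotically the extreme case, constant included. More generally, whenever the CSV area tends to 1, we determine the lowest possible RCV curve: its height above the diagonal is a rescaled cycloid. We also determine the trade-off between the two areas, up to absolute constants, for every $n$ and every CSV area above $1/2$.

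## 1. INTRODUCTION

A classifier built from several studies can be validated on random folds of the pooled data (RCV) or on folds that are whole studies (CSV). Empirically, CSV is the harsher test, both for error rates and for rank-based measures such as the AUC (e.g., Bernau et al., 2014; Ma et al., 2014; Leinonen et al., 2024). For error rates this is a theorem. Assuming that densities are learned exactly, Chang & Geman (2015) proved $e_{CSV}\ge e_{RCV}$ for two classes, and Chang (2020) extended the inequality to any number of classes using a partial order on classifiers.

Chang (2020) applies that order to cross-validation, outliers and labeling errors. A second order, designed for ROC curves, is applied only to outliers and labeling errors. This paper takes up the remaining case: *what does good ROC performance in cross-study validation imply about the ROC curve of the pooled data?*

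Two lines of earlier work are close to this question. First, a cross-validated AUC can be computed by merging the scores of all folds or by averaging over folds, and the two methods differ (Forman & Scholz, 2010). Merging has been found to be pessimistic when single observations are left out (Parker, Günter, & Bedo, 2007; Austin, Pe'er, & Korem, 2024). Second, the within-cluster and overall AUCs of a given score can disagree, as in Simpson's paradox (Janes & Pepe, 2008; van Klaveren et al., 2014; Michael & Tian, in press). Our scores are learned rather than given. The RCV score is optimal for the pooled data, and each CSV score is built without the study on which it is tested. To our knowledge, no bounds relating the two AUCs were known in this setting.

If the fold-averaged CSV area is at least $1-\beta$, we show that the smallest possible RCV area exceeds $1/2$ by an amount of order
$$
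\frac{1/2-\beta}{n\,(\beta+n^{-1/3})^2}.
$$
As $n\to\infty$ and $\beta\to0$, at any relative speed, we obtain the exact constant and the entire extremal ROC curve. The main tool is a sharp packing inequality for studies along the log-likelihood-ratio axis.

Section 2 defines the curves and gives two finite-$n$ comparisons. Section 3 states the main theorems, Section 4 gives small examples, and Section 5 lists open questions. All proofs are collected in the Appendix.

## 2. ROC CURVES FOR THE TWO VALIDATION METHODS

Consider $n\ge2$ equal-sized studies with two classes and common class priors. Study $j$ has density $f_j$ for class 1 and $g_j$ for class 2, and we write $f_j(B)=\int_Bf_j$. Put $F=\sum_jf_j$ and $G=\sum_jg_j$. Under perfect training, RCV and CSV learn the test functions
$$
r=\frac FG,\qquad r_j=\frac{F-f_j}{G-g_j}\quad(\text{study $j$ left out}),
$$
with values in $[0,\infty]$ and $0/0=1$. For $0<t<\infty$,
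$$
r_j\ge t\ \Rightarrow\ f_j-tg_j\le F-tG,\qquad r_j\le t\ \Rightarrow\ f_j-tg_j\ge F-tG. \tag{1}
$$

The *RCV curve* $R(u)$ is the largest detection rate of a randomized classifier with false alarm rate at most $u$, under the pooled densities $\bar f=F/n$ and $\bar g=G/n$. It is concave, and by the Neyman–Pearson lemma it is the ROC curve of $r$.

### 2.1. A common threshold

Merging the left-out scores amounts to using the same threshold in every fold. The error-rate ordering then extends to whole curves.

**Proposition 1.** *For every $t\in(0,\infty)$,*
$$
\frac1n\sum_jf_j(r_j\ge t)\le R\Big(\frac1n\sum_jg_j(r_j\ge t)\Big).
$$

**Remark 1.** The Neyman–Pearson lemma does not give this directly, because the merged score depends on the study as well as on $x$. The error-rate inequality, applied with prior odds $1:t$, only places the CSV point below the tangent to $R$ of slope $t$.

### 2.2. Averaging over the left-out studies

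For a test function $v$ and independent $X\sim f$ and $X'\sim g$, let
$$
\mathrm{AUC}(v;f,g)=P\{v(X)>v(X')\}+\tfrac12P\{v(X)=v(X')\}.
$$
The analogues of $e_{RCV}$ and $e_{CSV}$ are
$$
A_{RCV}=\mathrm{AUC}(r;\bar f,\bar g)=\int_0^1R(u)\,du,\qquad A_{CSV}=\frac1n\sum_j\mathrm{AUC}(r_j;f_j,g_j).
$$
The expected inequality $A_{CSV}\le A_{RCV}$ is false for every $n\geq3$.

**Proposition 2.** *We always have $A_{CSV}-\frac12\le2n\,(A_{RCV}-\frac12)$. For $n\ge3$, the factor $2n$ cannot be replaced by $2n-5$.*

The examples that nearly attain this factor have weak signals. A CSV area close to 1 forces much more.

## 3. THE LOWEST RCV CURVE

For $0\le\beta<1/2$, define
$$
M_n(\beta)=\inf\{A_{RCV}-\tfrac12:\ A_{CSV}\ge1-\beta\},\qquad w=\beta+n^{-1/3},\qquad\sigma=\frac1{nw^2},
$$
where the infimum is over all collections of $n$ studies.

**Definition.** *Let $m(\varphi)=\varphi+\sin\varphi\cos\varphi$. Let $\alpha\in(0,\pi/2]$ be the unique solution of $\cos^2\alpha=\beta n^{1/3}m(\alpha)^{2/3}$, and let $Y=\{n\,m(\alpha)^2\}^{-1/3}$. The cycloid profile $\Phi=\Phi_{n,\beta}$ on $[0,1]$ is given by*
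$$
u=\frac12+\frac{m(\varphi)}{2m(\alpha)},\qquad\Phi(u)=Y(\cos^2\varphi-\cos^2\alpha),\qquad|\varphi|\le\alpha .
$$

The profile has height of order $\sigma$ and satisfies
$$
\Phi''=-\frac{2}{n(\Phi+\beta)^2},\qquad\Phi(0)=\Phi(1)=0. \tag{2}
$$
This is the equation of radial motion under an inverse-square force, whose solution by a cycloid is classical.

**Theorem 1.** *Let $n\to\infty$ and $\beta\to0$ in any manner.*

*(a) Every collection of $n$ studies with $A_{CSV}\ge1-\beta$ satisfies*
$$
R(u)\ge u+\Phi_{n,\beta}(u)-o(\sigma),
$$
*uniformly in $u\in[0,1]$ and in the collection.*

*(b) There are collections with $A_{CSV}\ge1-\beta$ and $\sup_u|R(u)-u-\Phi_{n,\beta}(u)|=o(\sigma)$.*

*Consequently, $M_n(\beta)\sim\int_0^1\Phi_{n,\beta}(u)\,du$.*

Thus a single family of examples is asymptotically lowest at all false alarm rates at once. No regularity of the densities is assumed.

**Corollary 1.** *As $n\to\infty$,*
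$$
M_n(0)\sim\Big(\frac{27}{16\pi^2n}\Big)^{1/3}\approx0.555\,n^{-1/3}.
$$
*With priors $(1/2,1/2)$, the supremum of $e_{RCV}$ subject to $A_{CSV}=1$ is $\frac12-(1+o(1))(2\pi^2n)^{-1/3}$. If $\beta\to0$ and $\beta n^{1/3}\to\infty$, then $M_n(\beta)\sim1/(6n\beta^2)$.*

**Remark 2.** The idea of the proof is easiest to see for $\beta=0$. Place each observation at $s=\log r(x)$. By (1), a study that is separated at threshold $e^\tau$ when left out can own at most a fraction $|s-\tau|$ of the pooled mass at $s$. It must therefore extend some distance on both sides of $\tau$. The total mass extending across a point is $n$ times the corresponding height of $R$ above the diagonal. We show that if this total is at most $H$, then essentially at most $H^2/2$ studies fit in a unit length. This bounds the curvature of $R$ as in (2). Equality is approached when the scores locally form a lattice of spacing $2/H$.

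The next theorem covers the whole range of $n$ and $\beta$.

**Theorem 2.** *There are absolute constants $0<c<C$ such that, for all $n\ge2$ and $0\le\beta<1/2$,*
$$
c\,\frac{1/2-\beta}{n(\beta+n^{-1/3})^2}\le M_n(\beta)\le C\,\frac{1/2-\beta}{n(\beta+n^{-1/3})^2}.
$$

## 4. NUMERICAL EXAMPLES

Here and in the Appendix, *cells* are disjoint sets of unit volume on which all densities are constant.

**Example 1.** Take 21 studies of five types, with multiplicities $2,5,7,5,2$. A study of type $i$ has class 1 on cell $i$ and class 2 on cell $i+1$. The left-out scores are as follows.

| Type | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $r_j$ on class 1 | $\infty$ | $2$ | $6/5$ | $4/7$ | $1/5$ |
| $r_j$ on class 2 | $5$ | $7/4$ | $5/6$ | $1/2$ | $0$ |

Hence $A_{CSV}=1$, while $A_{RCV}=319/441\approx0.723$. The asymptotic formula in Corollary 1 gives $0.701$ at $n=21$.

**Example 2.** The assumption of common priors cannot be dropped. Give two studies the following joint (class 1, class 2) probabilities, where $\rho=1-4\delta-\delta^2$.

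| | Cell 1 | Cell 2 | Cell 3 |
|---|---|---|---|
| Study 1 | $(\delta,2\delta)$ | $(\delta^2,\rho)$ | $(0,\delta)$ |
| Study 2 | $(\delta,0)$ | $(\rho,\delta^2)$ | $(2\delta,\delta)$ |

Every pooled cell is balanced, so $A_{RCV}=1/2$. For small $\delta$, the likelihood ratio of either study decreases from cell 1 to cell 3. It follows that $A_{CSV}\to1$ as $\delta\to0$.

## 5. DISCUSSION

Under perfect training, whether CSV is conservative for ROC analysis depends on how the folds are combined. With merged scores it always is. With averaged areas, each study implicitly receives its own threshold, and even a perfect result certifies only a pooled signal of order $n^{-1/3}$. In the extremal examples with equal priors, the CSV area is 1 although $e_{CSV}\ge e_{RCV}\to1/2$.

Three questions remain open. For fixed $\beta\in(0,1/2)$, we have found the order of $M_n(\beta)$ but not its asymptotic constant. Our bounds hold for every realization of randomly drawn studies, but the extremal multiplicities are finely tuned, so stronger bounds may hold in expectation. Finally, we do not know the trade-off when the priors vary within a compact subinterval of $(0,1)$.

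## BIBLIOGRAPHY

Austin, G. I., Pe'er, I., & Korem, T. (2024). Distributional bias compromises leave-one-out cross-validation. arXiv:2406.01652.

Bernau, C., Riester, M., Boulesteix, A.-L., Parmigiani, G., Huttenhower, C., Waldron, L., & Trippa, L. (2014). Cross-study validation for the assessment of prediction algorithms. *Bioinformatics*, 30, i105–i112.

Chang, L.-B. (2020). Partial order relations for classification comparisons. *The Canadian Journal of Statistics*, 48.

Chang, L.-B. & Geman, D. (2015). Tracking cross-validated estimates of prediction error as studies accumulate. *Journal of the American Statistical Association*, 110, 1239–1247.

Forman, G. & Scholz, M. (2010). Apples-to-apples in cross-validation studies. *SIGKDD Explorations*, 12, 49–57.

Janes, H. & Pepe, M. S. (2008). Adjusting for covariates in studies of diagnostic, screening, or prognostic markers. *American Journal of Epidemiology*, 168, 89–97.

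Leinonen, T., Wong, D., Vasankari, A., Wahab, A., Nadarajah, R., Kaisti, M., & Airola, A. (2024). Empirical investigation of multi-source cross-validation in clinical ECG classification. arXiv:2403.15012.

Ma, S., Sung, J., Magis, A., Wang, Y., Geman, D., & Price, N. (2014). Measuring the effect of inter-study variability on estimating prediction error. *PLOS ONE*, 9, e110840.

Menon, A. K., van Rooyen, B., Ong, C. S., & Williamson, R. C. (2015). Learning from corrupted binary labels via class-probability estimation. *International Conference on Machine Learning*, 125–134.

Michael, H. & Tian, L. (in press). The population and personalized areas under the receiving operating characteristic curve. *Statistica Sinica*, doi:10.5705/ss.202024.0100.

Parker, B. J., Günter, S., & Bedo, J. (2007). Stratification bias in low signal microarray studies. *BMC Bioinformatics*, 8, 326.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

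van Klaveren, D., Steyerberg, E. W., Perel, P., & Vergouwe, Y. (2014). Assessing discriminative ability of risk models in clustered data. *BMC Medical Research Methodology*, 14, 5.

## APPENDIX

Write $d_j=f_j-g_j$. The symbol $\asymp$ denotes equality up to absolute positive factors. By antisymmetry of the sign function,
$$
\mathrm{AUC}(v;f,g)-\tfrac12=\tfrac14\iint\operatorname{sgn}\{v(x)-v(y)\}\,(f-g)(x)\,(f+g)(y)\,dx\,dy. \tag{3}
$$

**Proof of Proposition 1.** Let $F_t=\sum_jf_j1\{r_j\ge t\}$ and $G_t=\sum_jg_j1\{r_j\ge t\}$. Fix $x$ with $F,G>0$, and apply (1) at the threshold $r(x)$.

If $r<t$, every $j$ with $r_j\ge t$ has $f_j\le rg_j$, so $F_t\le rG_t$. If $r\ge t$, every $j$ with $r_j<t$ has $f_j\ge rg_j$, so $F-F_t\ge r(G-G_t)$ and again $F_t\le rG_t$.

Now declare class 1 with probability $G_t/G$, and with probability 1 where $G=0$. This classifier has pooled false alarm rate $\int G_t/n$ and detection rate at least $\int F_t/n$. ∎

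**Proof of Proposition 2.** Let $\Delta_0=\max_u\{R(u)-u\}=\int(F-G)^+/n$. By (1), $d_j\le F-G$ on $\{r_j\ge1\}$, and $-d_j\le G-F$ on $\{r_j\le1\}$. An upper level set of $r_j$ either lies in the first set or has its complement in the second. Since $\int d_j=0$, its $d_j$-measure is at most $n\Delta_0$. Thus every left-out ROC curve lies below $u+n\Delta_0$, and $A_{CSV}\le\frac12+n\Delta_0$. Concavity of $R$ gives $A_{RCV}-\frac12\ge\Delta_0/2$, which proves the inequality.

For the second claim, take cells $P_1,Q_1,\dots,P_n,Q_n$. Let $\chi=1$ on the $P_i$ and $\chi=-1$ on the $Q_i$. Let $(f_j+g_j)/2$ spread mass $1-\delta$ evenly on $P_j\cup Q_j$ and mass $\delta$ evenly on the other cells. For $j<n$, set $d_j=\theta\chi$ on $P_j\cup Q_j$ and $d_j=(1-\delta)\theta\chi$ elsewhere. Choose $d_n$ so that $F-G=\theta\chi$. For small $\theta>0$ these choices define densities, and $A_{RCV}-\frac12=\theta/2$.

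For $j<n$, the score $r_j$ equals 1 on $P_j\cup Q_j$, exceeds 1 on the other $P_i$, and is below 1 on the other $Q_i$. For small $\delta$, the score $r_n$ is largest on $P_n$ and smallest on $Q_n$. By (3), with $n$ fixed, the left-out areas are $\frac12+\theta\{n-1+O(\delta)\}$ for $j<n$ and $\frac12-\theta\{(n-2)/2+O(\delta)\}$ for $j=n$. Hence $(A_{CSV}-\frac12)/(A_{RCV}-\frac12)\to2n-5+4/n$ as $\delta\to0$. ∎

Theorem 1 needs three lemmas. The first records the scaling of the profile.

**Lemma 1.** *The profile satisfies (2), and $Y\asymp w$. The number $\gamma=\beta/w$ and the function $\psi_\alpha=\Phi/\sigma$ depend only on $\alpha$. They extend continuously to $\alpha\in[0,\pi/2]$, in the uniform norm for $\psi_\alpha$, with $\gamma=1$ and $\psi_0(u)=u(1-u)$ at $\alpha=0$. On $(0,1)$,*
$$
\psi_\alpha>0,\qquad\psi_\alpha''=-2\{(1-\gamma)^3\psi_\alpha+\gamma\}^{-2}. \tag{4}
$$

*Proof.* We have $Y\cos^2\alpha=\beta$ and $du/d\varphi=\cos^2\varphi/m(\alpha)$. Hence $\Phi'=-2Ym(\alpha)\tan\varphi$, and differentiating again gives (2). Also $w/Y=\cos^2\alpha+m(\alpha)^{2/3}$, which is continuous and positive on $[0,\pi/2]$. With $\varphi=\alpha t$, the graph of $\Phi/\sigma$ is
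$$
\Big(\frac12+\frac{m(\alpha t)}{2m(\alpha)},\ \Big(\frac wY\Big)^2\frac{\sin^2\alpha-\sin^2\alpha t}{m(\alpha)^2}\Big),\qquad|t|\le1.
$$
This extends jointly continuously to $\alpha=0$ as $((1+t)/2,(1-t^2)/4)$, and its first coordinate is strictly increasing in $t$ for every $\alpha$. Continuity follows. Finally, $\sigma/w=(1-\gamma)^3$ turns (2) into (4). ∎

The second lemma is the packing inequality. We write $|p|$ for the total mass of a measure $p$.

**Lemma 2.** *Let $\mu$ be a finite measure on a bounded interval $I=(a,b]$, and let $H>0$. For $j=1,\dots,n$, let $\tau_j\in I\cup\{\pm\infty\}$. Let $p_j,q_j$ be measures on $I\cup\{\pm\infty\}$ of mass at most 1, carried by $\{s\ge\tau_j\}$ and $\{s\le\tau_j\}$ respectively. Assume that*

*(i) $\sum_jp_j\le\mu$ and $\sum_jq_j\le\mu$ on $I$;*

*(ii) $(p_j+q_j)(ds)\le|s-\tau_j|\,\mu(ds)$ on $I$ whenever $\tau_j\in I$;*

*(iii) $W(c):=\sum_{\tau_j\le c}p_j(c,\infty]+\sum_{\tau_j>c}q_j[-\infty,c]\le H$ for all real $c$.*

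*Let $D=\zeta(I)$, where $\zeta$ is the nonnegative measure on $I$ given by*
$$
\zeta=2\mu-\sum_j(p_j+q_j)+\sum_{\tau_j\in I}(2-|p_j|-|q_j|)\,\delta_{\tau_j}.
$$
*Then, for $0<\eta\le1$,*
$$
\mu(I)\le\tfrac12(1+\eta)H^2(b-a)+3H+4D/\eta .
$$

*Proof.* Put $\lambda=1/\{(1+\eta)H\}$ and $\kappa=2\lambda/(\eta H)$.

*Step 1: spreading out $\zeta$.* Transport all points and measures by the map
$$
\xi(s)=s+\kappa\{\zeta(a,s)+\zeta(a,s]\},\qquad\xi(\pm\infty)=\pm\infty.
$$
For $s<s'$ in $I$, we have $\xi(s')-\xi(s)\ge s'-s+\kappa\zeta[s,s']$. Distances do not decrease, so (i) and (ii) persist. So does (iii), because each new value of $W$ is an old value or a left limit of old values.

We keep the same notation for the transported objects. The set $\xi(I)$ lies in $(a,b+2\kappa D]$, and
$$
\zeta(E)\le\eta H\ \text{ for each interval $E$ of length at most $2\lambda$ containing two points of $\xi(I)$.} \tag{5}
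$$

*Step 2: a local bound.* Fix $c$ with $\zeta(c-\lambda,c+\lambda)\le\eta H$. For $0<\ell\le\lambda$, let
$$
P(s)=\Big(1-\frac{(s-c)^2}{\ell^2}\Big)^+,\qquad K_\ell=\int P\,d\mu,\qquad T_\ell=\sum_jP(\tau_j).
$$
We claim that
$$
\lambda K_\lambda\le1. \tag{6}
$$

For distinct real $s,\tau$, put $\Gamma(s,\tau)=\ell P(s)P(\tau)/|s-\tau|$. Then
$$
\Gamma(s,\tau)\ge\begin{cases}\min\{P(s),P(\tau)\}&\text{if $s,\tau\le c$ or $s,\tau>c$},\\ P(s)+P(\tau)-1&\text{otherwise.}\end{cases} \tag{7}
$$
To check this, let $x\le y$ be the distances of the two points from $c$, divided by $\ell$. Both cases are trivial unless $y<1$. The first case follows from $y-x\le1-x^2$. In the second, put $z=1-x^2-y^2$, so that $P(s)P(\tau)=z+x^2y^2$. We need $z(x+y-1)\le x^2y^2$. This is clear if $x+y\le1$ (for then $z\ge0$) or if $x+y>1$ and $z\le0$. In the remaining case, the identity $2xy=z+\{(x+y)^2-1\}$ and the arithmetic–geometric mean inequality give
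$$
x^2y^2\ge z\{(x+y)^2-1\}\ge z(x+y-1).
$$

Next, for $\tau_j\le c$,
$$
P(\tau_j)|p_j|+\int_{s>c}P\,dp_j+\int_{s\le c}P\,dq_j\le p_j(c,\infty]+\ell P(\tau_j)K_\ell. \tag{8}
$$
If $P(\tau_j)=0$, then $P$ vanishes on $\{s\le\tau_j\}$ and (8) is immediate. Otherwise $\tau_j$ is finite, and by (ii) neither $p_j$ nor $q_j$ has an atom there. Set $\Gamma=\Gamma(s,\tau_j)$, with $\Gamma=0$ at $s=\pm\infty$. By (7):

- $P(\tau_j)+P(s)\le1+\Gamma$ for $s>c$;
- $P(\tau_j)\le\Gamma$ for $\tau_j<s\le c$;
- $P(s)\le\Gamma$ for $s<\tau_j$.

Integrate the first two inequalities against $p_j$ and the third against $q_j$. By (ii), $\int\Gamma\,d(p_j+q_j)\le\ell P(\tau_j)K_\ell$, which proves (8). For $\tau_j>c$, the symmetric argument gives (8) with $|q_j|$ and $q_j[-\infty,c]$ in place of $|p_j|$ and $p_j(c,\infty]$.

Summing over $j$ and using the definition of $\zeta$, we obtain
$$
T_\ell+K_\ell-\int P\,d\zeta\le H+\ell\,T_\ell K_\ell .
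$$
Therefore, for $\ell<\lambda$,
$$
(1-\ell T_\ell)(1-\ell K_\ell)\ge1-\ell(1+\eta)H>0 .
$$
The continuous function $\ell\mapsto\ell K_\ell$ tends to 0 as $\ell\to0$ and never equals 1 on $(0,\lambda)$. This proves (6).

*Step 3: the length used by each study.* Let $\tau=\tau_j$ be finite. By (ii),
$$
\int\{2\lambda-(s-\tau)\}^+dp_j\le\int\{\lambda^2-(s-\tau-\lambda)^2\}^+d\mu\le\lambda .
$$
For the last inequality, note that the middle integral vanishes if $(\tau,\tau+2\lambda)$ misses $\xi(I)$. Otherwise (5) applies to $[\tau,\tau+2\lambda)$, and we can use (6) with $c=\tau+\lambda$. Hence
$$
\int_\tau^{\tau+2\lambda}p_j(c,\infty]\,dc=\int\min(s-\tau,2\lambda)\,dp_j\ge2\lambda|p_j|-\lambda .
$$
The same bound holds for $q_j$ on the left of $\tau$.

Let $N$ be the number of finite $\tau_j$. Integrating (iii) over $[a-2\lambda,\,b+2\kappa D+2\lambda]$ gives
$$
H(b-a+2\kappa D+4\lambda)\ge2\lambda\sum_{\tau_j\text{ finite}}(|p_j|+|q_j|-1)\ge2\lambda(N-D).
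$$
Thus $N\le\frac12(1+\eta)H^2(b-a)+2H+2D/\eta+D$. In the original coordinates,
$$
\mu(I)\le\sum_jp_j(I)+D\le N+W(a)+D,
$$
and the lemma follows. ∎

The third lemma applies this inequality to studies. Let $S=\log r$ and $\Delta(c)=\bar f(S>c)-\bar g(S>c)\ge0$.

**Lemma 3.** *Suppose $A_{CSV}\ge1-\beta$ and $w<1$. Let $0<\rho\le1/2$, $-\rho\le a\le b\le\rho$, and $h=\sup_{[a,b]}\Delta+\beta+6\rho\sqrt w$. Then, for $0<\eta\le1$,*
$$
\bar g(a<S\le b)\le\tfrac12(1+\eta)\,nh^2(b-a)+3h+(8\rho+144\sqrt w)/\eta .
$$

*Proof.* Let $\beta_j=1-\mathrm{AUC}(r_j;f_j,g_j)$, so that $\sum_j\beta_j\le n\beta$. Choose $t_j\in[0,\infty]$ with $f_j(r_j<t_j)\le\sqrt w\le f_j(r_j\le t_j)$. Put
$$
B_j=\{r_j\ge t_j\},\qquad e_j=f_j(B_j^c)+g_j(B_j).
$$
Since $\beta_j\ge\frac12f_j(r_j\le t_j)\,g_j(B_j)$, we have $\sum_je_j\le3n\sqrt w$. Also $\int\min(f_j,g_j)\le e_j$. Define
$$
\tilde f_j=(1-e_j)^+(f_j-2g_j)^+1_{B_j},\qquad\tilde g_j=(1-e_j)^+(g_j-2f_j)^+1_{B_j^c}.
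$$
Each of these has integral at least $1-3e_j$.

Let $\Pi$ fix $I=(a,b]$, send $[-\infty,a]$ to $-\infty$, and send $(b,\infty]$ to $+\infty$. Put $\tau_j=\Pi(\log t_j)$. Let $p_j$ and $q_j$ be the images of $\tilde f_j\,dx$ and $\tilde g_j\,dx$ under $\Pi\circ S$. Let $\mu$ be the image of $\max(F,G)\,dx$, restricted to $I$. We verify the hypotheses of Lemma 2 with $H=nh$. Condition (i) is clear.

*Carriers and condition (ii).* Where $\tilde f_j>0$, relation (1) gives, for $0<t\le\min(t_j,2)$,
$$
0<\tilde f_j\le f_j-tg_j\le F-tG\le(S-\log t)F.
$$
Where $\tilde g_j>0$, it gives, for finite $t\ge\max(t_j,1/2)$,
$$
0<\tilde g_j\le g_j-f_j/t\le G-F/t\le(\log t-S)G.
$$
If $\tau_j\in I$, taking $t=t_j$ yields both carrier conditions and (ii). If $\tau_j=+\infty$, take $t=e^b$ in the first display. If $\tau_j=-\infty$, take $t=e^a$ in the second.

*Condition (iii).* It suffices to treat $c\in[a,b]$. Put $t=e^c$, $U=\{r>t\}$ and $V=\{r_j>t\}$. By (1), $f_j\ge tg_j$ on $U\setminus V$, and $f_j\le tg_j$ on $V\setminus U$. Since $e^\rho-1\le2\rho$,
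$$
d_j^-(U\setminus V)+d_j^+(V\setminus U)\le2\rho\int\min(f_j,g_j)\le2\rho e_j .
$$
This gives two lower bounds:
$$
d_j(U)\ge f_j(V)-g_j(V)-2\rho e_j,\qquad d_j(U)\ge d_j^+(U)-g_j(V)-2\rho e_j .
$$
Let $z=\max\{f_j(V),d_j^+(U)\}$. Because $\beta_j\ge\{1-f_j(V)\}g_j(V)\ge(1-z)g_j(V)$, we obtain
$$
d_j(U)+\beta_j+2\rho e_j\ge z\{1-g_j(V)\}.
$$
If $t_j\le t$, then $V\subset B_j$, so the right side is at least $\tilde f_j(U)$. If $t_j>t$, exchange the classes and replace $U,V$ by their complements. The left side is unchanged, and $V^c\subset B_j^c$ gives the lower bound $\tilde g_j(U^c)$. Summing over $j$ yields
$$
W(c)\le n\{\Delta(c)+\beta+6\rho\sqrt w\}\le nh.
$$

*The size of $D$.* Using $2\max(F,G)=F+G+|F-G|$,
$$
D\le\int_{S\in I}|F-G|+2\sum_j(2-|p_j|-|q_j|)\le n(2\rho+36\sqrt w).
$$
Since $n\,\bar g(S\in I)\le\mu(I)$, Lemma 2 completes the proof. ∎

**Proof of Theorem 1(a).** Take any sequence of admissible collections with $w\to0$. It suffices to prove the claim along a subsequence. By Lemma 1, we may assume that $\alpha$ converges. Write $\psi$ and $\gamma$ for the limits of $\psi_\alpha$ and $\beta/w$, and let $L(y)=(1-\gamma)^3y+\gamma$.

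The functions $y_n(u)=\{R(u)-u\}/\sigma$ are concave and nonnegative. Since $\psi$ is continuous and vanishes at 0 and 1, it is enough to show that $y_n\ge\psi-o(1)$ on compact subsets of $(0,1)$. If $\sup y_n\to\infty$ along a subsequence, this follows from $y_n(u)\ge\min(u,1-u)\sup y_n$.

Otherwise the $y_n$ are bounded. A subsequence then converges locally uniformly on $(0,1)$ to a concave function $y\ge0$, and the right derivatives converge to $y'$ wherever $y$ is differentiable (Rockafellar, 1970, Theorems 10.9 and 24.5). We must show that $y\ge\psi$.

Fix differentiability points $u_1<u_2$. Let $b=\log R'(u_1+)$ and $a=\log R'(u_2+)$. Then $a,b=O(\sigma)$ and
$$
b-a=\sigma\{y'(u_1)-y'(u_2)+o(1)\}.
$$
We use two standard properties of the Neyman–Pearson curve. First, $\Delta(c)=R(u)-u$ at $u=\bar g(S>c)$. Second, if $R'(u+)=e^c$, then $\bar g(S>c)\le u\le\bar g(S\ge c)$.

Apply Lemma 3 to $(c-\delta,c]$ for $c=a$ and $c=b$, with $\rho=O(\sigma)$ and $h=O(w)$. Letting $\delta\downarrow0$ shows that the atoms of $S$ at $a$ and $b$ have $\bar g$-mass $o(1)$. Therefore $\bar g(S>b)\to u_1$ and $\bar g(S>a)\to u_2$.

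For the interval $(a,b]$ itself, it follows that
$$
h\le w\Big\{L\big(\max_{[u_1,u_2]}y\big)+o(1)\Big\}.
$$
Apply Lemma 3 to this interval, use $nw^2\sigma=1$, pass to the limit, and then let $\eta\downarrow0$. This gives
$$
u_2-u_1\le\tfrac12L\big(\max_{[u_1,u_2]}y\big)^2\{y'(u_1)-y'(u_2)\}. \tag{9}
$$

We finish with the usual maximum-principle argument. Suppose $y<\psi$ somewhere. For some $\vartheta\in(0,1)$, the function $\vartheta\psi-y$ then has a positive maximum at a point $u_0\in(0,1)$. Near $u_0$ we have $y<\psi(u_0)$. By (9) and (4), for differentiability points $u_1<u_2$ sufficiently close to $u_0$,
$$
y'(u_1)-y'(u_2)\ge|\psi''(u_0)|(u_2-u_1)>\vartheta\{\psi'(u_1)-\psi'(u_2)\}.
$$
Thus the locally Lipschitz function $\vartheta\psi-y$ is strictly convex near $u_0$, which contradicts its having a maximum there. ∎

**Proof of Theorem 1(b).** Fix $\varepsilon\in(0,1/2)$. In this proof, $\alpha$ and $Y$ are the parameters of $\Phi_{n',\beta}$, where $n'=(1-\varepsilon)n$. Put
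$$
\theta_0=Ym(\alpha),\qquad k=\lceil2\alpha/\theta_0\rceil+1,\qquad\theta=2\alpha/k,\qquad\varphi_i=-\alpha+i\theta .
$$
Then $n'Y\theta_0^2=1$. Since $\alpha\le m(\alpha)\le2\alpha$, we have $k\asymp1/w$. In particular, $k\to\infty$ and $k/n=o(\sigma)$. Also $\theta\sim\theta_0$ and $\theta\le(1-1/k)\theta_0$. As $\theta\le\pi/k$, eventually $\tan\theta\le\theta_0$.

Let $J_i=Z\cos^2\varphi_i$ for $0\le i\le k$, with $Z$ chosen so that $\sum_{i=1}^kJ_i=n-k-5$. We have
$$
\sum_{i=1}^k\cos^2\varphi_i=\frac\alpha\theta+\sin\alpha\cos\alpha\cot\theta\in\Big[\frac{m(\alpha)}{\tan\theta},\frac{m(\alpha)}\theta\Big].
$$
Hence $Z\sim nY$, and eventually $Z\le nY$, so that $J_0=J_k\le n\beta$. Moreover $Z\sin^2\theta\to1/(1-\varepsilon)$. Thus, eventually,
$$
J_i-\sqrt{J_{i-1}J_{i+1}}=Z\sin^2\theta>1,\qquad1\le i<k. \tag{10}
$$

Take cells $C_0,\dots,C_{k+1}$. For $1\le i<k$, include $\lfloor J_i\rfloor$ studies of type $i$, with class 1 on $C_i$ and class 2 on $C_{i+1}$. Include $\lfloor J_k\rfloor$ studies of type $k$, with class 1 on $C_k$ and class 2 on $C_1$.

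The remaining studies repair the rounding. Let $E=\sum_{i=1}^k(J_i-\lfloor J_i\rfloor)\le k$. There are $k+5+E$ studies left, which we split into two groups of identical studies, each of size at least $E+2$.

- The first group has class 1 on $C_0$. In total it puts class-2 mass $J_{i-1}-\lfloor J_{i-1}\rfloor$ on $C_i$ for $1\le i\le k$, and the rest on $C_{k+1}$.
- The second group has class 2 on $C_{k+1}$. In total it puts class-1 mass $J_i-\lfloor J_i\rfloor$ on $C_i$ for $1\le i\le k$, and the rest on $C_0$.

Then $(F,G)$ equals $(J_i,J_{i-1})$ on $C_i$ for $1\le i\le k$. It equals $(k+5,0)$ on $C_0$ and $(0,k+5)$ on $C_{k+1}$.

A study of type $i<k$ has $r_j=(J_i-1)/J_{i-1}$ on its class 1 and $r_j=J_{i+1}/(J_i-1)$ on its class 2. By (10), its AUC is 1. A study in the first group has $r_j=\infty$ on its class 1. It has $r_j<\infty$ on its class 2, because an identical study remains in training. Its AUC is therefore 1, and the second group is symmetric. Hence $A_{CSV}\ge1-J_k/n\ge1-\beta$.

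By (10), $r$ is nonincreasing from $C_0$ to $C_{k+1}$. So $R$ is the polygon through $(1,1)$ and the points given by
$$
u_i=\frac{J_0+\dots+J_{i-1}}n,\qquad R(u_i)-u_i=\frac{k+5+J_i-J_0}n,\qquad0\le i\le k.
$$
A Riemann sum gives $u_i=\frac12+m(\varphi_i)/\{2m(\alpha)\}+o(1)$, uniformly in $i$. Also, uniformly in $i$,
$$
R(u_i)-u_i=(1+o(1))\,Y(\cos^2\varphi_i-\cos^2\alpha)+o(\sigma).
$$
The mesh tends to zero, and the functions $\psi_\alpha$ are equicontinuous by Lemma 1. Therefore $\sup_u|R(u)-u-\Phi_{n',\beta}(u)|=o(\sigma)$.

Lemma 1 also shows that $\sup|\Phi_{n',\beta}-\Phi_{n,\beta}|/\sigma\to0$ as $\varepsilon\to0$, uniformly in $n$ and $\beta$. Letting $\varepsilon\to0$ slowly proves (b). The formula for $M_n(\beta)$ follows from (a) and (b), since $\int\psi_\alpha\asymp1$. ∎

**Proof of Corollary 1.** For $\beta=0$, we have $\alpha=\pi/2$ and $\max\Phi=Y=\{4/(\pi^2n)\}^{1/3}$. Hence
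$$
\int_0^1\Phi=\frac{2Y}\pi\int_{-\pi/2}^{\pi/2}\cos^4\varphi\,d\varphi=\frac{3Y}4.
$$
The second claim follows from $e_{RCV}=\frac12-\frac12\max_u\{R(u)-u\}$. If $\beta n^{1/3}\to\infty$, then $\alpha\to0$, $\sigma\sim1/(n\beta^2)$ and $\int\psi_\alpha\to1/6$. ∎

**Proof of Theorem 2.** By Theorem 1, there is an absolute $\delta\in(0,1/4)$ such that $M_n(\beta)\asymp\sigma$ whenever $w\le\delta$. This settles that range. If $w>\delta$, then $\sigma\asymp1/n$, and Proposition 2 gives the lower bound.

For the upper bound, we use symmetric labeling errors. For $0\le\epsilon<1/2$, replace each $(f_j,g_j)$ by
$$
\big((1-\epsilon)f_j+\epsilon g_j,\ \epsilon f_j+(1-\epsilon)g_j\big).
$$
This applies a strictly increasing map to $r$ and to every $r_j$, as observed in Chang (2020, Section 3.2). By (3), it multiplies both $A_{CSV}-\frac12$ and $A_{RCV}-\frac12$ by $1-2\epsilon$ (see also Menon et al., 2015). Hence $M_n(\beta)/(\frac12-\beta)$ is nonincreasing in $\beta$.

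Suppose $w>\delta$ and $n^{-1/3}\le\delta/2$. Then $\beta>\delta/2$, so this ratio is at most its value at $\delta/2$, which is $O(1/n)$ by the first paragraph. For the finitely many remaining $n$, the ratio is at most $2M_n(0)\le1$, since identical studies with disjoint classes have $A_{CSV}=1$. ∎
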